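# Harmonic Tensorization of Max-Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) tensorizes: when the data consist of independent blocks, a projection gains nothing by mixing them. We ask whether the same is true of max-sliced mutual information (mSMI), the information-theoretic extension of CCA. We show that it is not, even when all marginals are Gaussian, and we determine how much mixing can gain. For $d$-dimensional Gaussian features with arbitrary scalar responses, mixing multiplies the information per projected dimension by at most the harmonic number $H_d=1+\frac12+\dots+\frac1d$, and this constant is sharp. When both variables are $d$-dimensional Gaussian vectors with an arbitrary coupling, the optimal constant is $(2+o(1))\log d$. Neither bound depends on the number of blocks. The upper bounds follow from a new entropy inequality for projections of independent random vectors, which extends the Zamir–Feder inequality for scalars. The lower bounds come from couplings that store information at $d$ separated frequency scales, all of which one projection can read.

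## 1 Introduction

A basic test of a dependence measure is its behavior on independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$. Mutual information is additive over such pairs. Maximal correlation equals its largest value on a single pair [1]. The canonical correlations of $(X^n,Y^n)$ are those of the individual pairs, pooled together. For the last two measures, the best features of the whole can thus be found inside the blocks.

Tsur, Goldfeld, and Greenewald [2] introduced mSMI, the largest mutual information between $k$-dimensional linear projections, or *slices*, of two vectors. They showed that it reduces to CCA for jointly Gaussian data. They also proved an additivity property [2, Proposition 1], in which every block receives its own $k$-dimensional slice. This does not cover the mSMI of the concatenated vectors, where all blocks share $k$ dimensions and a slice may mix them. Later work on the limitations of slicing [3] examines mSMI through its Gaussian formula, where mixing is useless. We therefore ask how much more information a slice can carry if it is allowed to mix independent blocks.

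The closest results are entropy inequalities for linear images. The Zamir–Feder inequality [4] implies that mixing does not help for scalar blocks with Gaussian marginals. Anantharam, Jog, and Nair [5] extended that inequality to vector blocks; see [6, 7] for equality cases and comparison theorems, and [8] for relative entropy versions. These extensions compare a fixed linear image with prescribed entropies of the blocks, up to a Gaussian constant that depends on the map and may be infinite. Their constant-free form, Lemma 1 below, bounds the gain from mixing by a factor of $d$.

### 1.1 Contributions

Write $\overline{\mathsf{SI}}_k$ for the $k$-dimensional mSMI, and define the *information per dimension*
$$\Lambda(X;Y):=\sup_{k\ge1}\frac{\overline{\mathsf{SI}}_k(X;Y)}{k}.$$
For Gaussian features $X_i\in\mathbb R^d$ and arbitrary scalar responses $Y_i$, we prove
$$\Lambda(X^n;Y^n)\le H_d\,\max_i\Lambda(X_i;Y_i),$$
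and we show that $H_d$ cannot be lowered for any $d$. This is a special case of a bound in which the $j$th increment of the sequence $j\mapsto\overline{\mathsf{SI}}_j(X_i;Y_i)$ receives weight $1/j$. That bound is sharp for every shape of the sequence. When both variables are Gaussian vectors, the weights become $2/(j+1)$, and none of them can be lowered.

As a consequence, in the scalar-response model, about $kH_d+d$ directions chosen inside the blocks always retain as much information as the best $k$ mixed directions. The factor $H_d$ is necessary.

Both upper bounds come from one inequality for the relative entropy of a projection of independent random vectors. It is uniform over all projections, has no additive constant, and assumes no Gaussianity. The ingredients we borrow are credited after each statement.

## 2 Background and Preliminaries

**Notation.** Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $P_F$ for the orthogonal projection onto a subspace $F$, and $\gamma$ for the standard Gaussian measure on the space at hand. The vector $X^n$ is the concatenation of $X_1,\dots,X_n$. A *profile* is a sequence $0=t_0\le t_1\le t_2\le\cdots$ of finite numbers, with increments $\delta_j=t_j-t_{j-1}$.

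**Max-sliced mutual information.** For $k\ge0$, set
$$\overline{\mathsf{SI}}_k(X;Y):=\sup\{\mathsf I(AX;BY):\ \operatorname{rank}A\le k,\ \operatorname{rank}B\le k\}.$$
This agrees with [2] when $k$ is at most both ambient dimensions. It is invariant under invertible affine maps of either argument. We consider independent pairs $(X_i,Y_i)$, not necessarily identically distributed, under two models.

- **(S)** Each $X_i$ is Gaussian of dimension at most $d$, and $Y_i$ is real-valued with any law.
- **(G)** Each of $X_i$ and $Y_i$ is Gaussian of dimension at most $d$.

In both models the coupling of $X_i$ and $Y_i$ is arbitrary.

**Gaussian relative entropy.** For $K\succeq0$ and side information $U$, let
$$\mathsf D_K(Z|U):=\mathbb E\,\mathsf D_{\mathsf{KL}}\big(\mu_{Z|U}\,\|\,\mathcal N(0,K)\big).$$
We drop $K$ when the reference is $\gamma$, and we compute $\mathsf D(P_FZ|U)$ inside $F$. This quantity obeys the chain rule and data processing, is weakly lower semicontinuous, and does not decrease when $U$ is enlarged. If $Z\sim\gamma$, it equals $\mathsf I(Z;U)$.

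We use de Bruijn's identity in its estimation form [9]. If $\mathbb E\|Z\|^2<\infty$ and $O_s=\sqrt sZ+N$ with an independent $N\sim\gamma$, then
$$\mathsf D(Z|U)=\frac12\int_0^\infty\mathbb E\Big\|\mathbb E[Z|O_s,U]-\frac{\sqrt s}{1+s}O_s\Big\|^2ds.\tag{1}$$
Finiteness of $\mathsf D(Z|U)$ implies the moment condition.

## 3 Tensorization of Max-SMI

We first bound the gain from mixing, then show that the bounds are tight, and finally compare joint slicing with separate slicing.

### 3.1 Upper Bounds

Set $w_j=1/j$ in model (S) and $w_j=2/(j+1)$ in model (G).

**Theorem 1 (Harmonic tensorization).** *Assume (S) or (G). Let $(t_j)$ be a profile and let $a_i\ge0$ satisfy $\overline{\mathsf{SI}}_j(X_i;Y_i)\le a_i+t_j$ for all $i$ and all $j\le d\wedge k$. Then*
$$\overline{\mathsf{SI}}_k(X^n;Y^n)\le\sum_{i=1}^na_i+k\sum_{j=1}^{d\wedge k}w_j\delta_j.$$

The theorem is derived in Appendix A.2 from the entropy inequality of Section 4.

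**Remark 1 (One-dimensional slices).** Since $w_1=1$, both models satisfy $\overline{\mathsf{SI}}_1(X^n;Y^n)=\max_i\overline{\mathsf{SI}}_1(X_i;Y_i)$, just like maximal correlation. This case also follows from the entropy power inequality. The new phenomenon begins at $d=k=2$.

**Remark 2 (Role of the marginals).** Some assumption on the marginals is needed. Let $Y_i$ be fair bits and $X_i=Y_i+\sigma N_i$ with Gaussian noise $N_i$. Each pair carries at most $\log2$ nats, whereas $\mathsf I(\sum_i2^iX_i;\sum_i2^iY_i)\to n\log2$ as $\sigma\to0$.

### 3.2 Sharpness

**Theorem 2 (Gain from mixing).** *Fix $k\ge d$, $1\le\ell\le k$, a profile $(t_j)$, and $\varepsilon>0$. There exist $L>0$ and $k$ independent pairs with $X_i\sim\mathcal N(0,I_d)$, $Y_i\sim\mathcal N(0,1)$, and smooth positive joint densities, such that*
$$\overline{\mathsf{SI}}_j(X_i;Y_i)\le L(t_j+\varepsilon)\qquad\text{for all }i\le k,\ j\le d,$$
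*while some maps $A$ and $B$, of ranks at most $k$ and $\ell$, satisfy*
$$\mathsf I(AX^k;BY^k)\ge L\Big(\sum_{j=1}^d\big(\lfloor k/j\rfloor\wedge\ell\big)\delta_j-\varepsilon\Big).$$

When $\ell=k$ and $d!$ divides $k$, this matches Theorem 1 in model (S), for every profile up to scale. For $d=k=2$ it gives two blocks in which any line carries at most about $L$ nats and any plane at most about $2L$. A mixed plane nevertheless carries about $3L$.

The proof is in Appendix A.3. Each block correlates high-frequency phases of $X_i$ with phases of $Y_i$. At the $j$th frequency scale these phases are spread generically over $j$ coordinates, so a slice of the block needs $j$ dimensions to read them. The joint slice lies very close to a product of lines, but at the $j$th scale it acts as $\lfloor k/j\rfloor$ slices of dimension $j$. Hiding information in high-frequency phases is familiar from continuous learning with errors [10]. The conditions that make the scales compatible are of Hermite–Padé type.

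Let $C_{\mathrm S}(d)$ and $C_{\mathrm G}(d)$ be the smallest constants $C$ for which $\Lambda(X^n;Y^n)\le C\max_i\Lambda(X_i;Y_i)$ always holds in the respective model.

**Corollary 1 (Optimal constants).** *For every $d\ge1$, we have $C_{\mathrm S}(d)=H_d$ and*
$$\max_{1\le m\le d}\frac{2m}{m+1}(1+H_d-H_m)\le C_{\mathrm G}(d)\le2(H_{d+1}-1).$$
*In particular, $C_{\mathrm G}(d)=2\log d-O(\log\log d)$. In neither model can any weight $w_j$ in Theorem 1 be lowered.*

### 3.3 Joint versus Separate Slicing

With a total budget of $m$ dimensions, slicing the blocks separately achieves
$$\mathsf{Sep}(m):=\max\Big\{\sum_i\overline{\mathsf{SI}}_{k_i}(X_i;Y_i):\ \sum_ik_i\le m\Big\}.$$

**Corollary 2 (Price of separate slicing).** *Assume (S) or (G), and let $m=\lceil k\sum_{j\le d\wedge k}w_j\rceil$. Then*
$$\mathsf{Sep}(k)\le\overline{\mathsf{SI}}_k(X^n;Y^n)\le\mathsf{Sep}(m+d-1).$$

Both corollaries are proven in Appendix A.4. For $d=1$ the two bounds coincide. In the opposite direction, Theorem 2 with $t_j=j$ and $\ell=k$ shows that separate slicing can require $\sum_{j\le d}\lfloor k/j\rfloor$ dimensions.

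## 4 A Harmonic Entropy Inequality

We now state the inequality behind Theorem 1. Treating model (G) requires a small refinement. Suppose that $\mathbb R^k$ and each $\mathbb R^{d_i}$ come with an orthogonal decomposition into two parts. Call a linear map *split* if it respects these decompositions, and call a subspace *split* if its orthogonal projection is split.

**Theorem 3 (Projections of independent vectors).** *Let $(Z_i,U_i)$ be independent pairs with $Z_i\in\mathbb R^{d_i}$ and $\mathbb EZ_i=0$. Let $A_i\in\mathbb R^{k\times d_i}$ have rank at most $r$ and satisfy $\sum_iA_iA_i^\intercal=I_k$. Suppose that a profile $(t_j)$ and numbers $a_i\ge0$ satisfy*
$$\mathsf D(P_FZ_i|U_i)\le a_i+t_{\dim F}\tag{2}$$
*for every $i$ and every subspace $F$ of the row space of $A_i$. Then*
$$\mathsf D\Big(\sum_iA_iZ_i\,\Big|\,U^n\Big)\le\sum_ia_i+k\sum_{j=1}^r\frac{\delta_j}{j}.$$
*If all $A_i$ are split, then (2) is needed only for split $F$.*

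The proof, in Appendix A.1, decomposes each $Z_i$ into increments that are independent Gaussians under the reference measure. This is a discrete analog of the stochastic proofs of entropy inequalities in [6, 11]. At stage $j$, each block removes an increment by water-filling, until the remainder has divergence about $a_i+t_{j-1}$. By (2), a block that removes anything must reach its water level in at least $j$ directions. The levels therefore sum to at most $k/j$. Brouwer's theorem makes the choices of the different blocks consistent.

**Remark 3 (Projection pursuit).** Take $U_i$ constant and $Z_i\in\mathbb R^d$ isotropic, so that $\mathsf D$ is negentropy. If every projection of every $Z_i$ has negentropy at most $\lambda$ per dimension, then every projection of $Z^n$ has negentropy at most $H_d\lambda$ per dimension. For $d=1$ this is the familiar consequence of [4].

**Remark 4 (Log-concave features).** Let the $X_i$ in model (S) be log-concave instead of Gaussian, and make them isotropic. By the slicing theorem [12], an isotropic log-concave density on $\mathbb R^j$ is at most $C_0^j$ for a universal $C_0$. Hence
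$$\mathsf D(P_FX_i|Y_i)=\mathsf I(P_FX_i;Y_i)+\mathsf D(P_FX_i)\le\mathsf I(P_FX_i;Y_i)+C\dim F$$
with $C$ universal. Since $\mathsf I\le\mathsf D$, Theorem 3 gives $\Lambda(X^n;Y^n)\le H_d\big(\max_i\Lambda(X_i;Y_i)+C\big)$.

## 5 Conclusion

Unlike CCA, mSMI can profit from mixing independent blocks. Under Gaussian marginals the profit is logarithmic in the block dimension, however many blocks there are. We found the exact constant for scalar responses and the exact leading term for two Gaussian vectors.

Three questions remain open. We do not know $C_{\mathrm G}(d)$ exactly for $d\ge2$; our bounds give $3/2\le C_{\mathrm G}(2)\le5/3$. Our extremal blocks are not identically distributed, so the constants could be smaller for i.i.d. pairs. Our examples also carry a large amount of information, and the optimal constants under weak dependence are unknown.

## A Proofs

### A.1 Proof of Theorem 3

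Replace $Z_i$ by its projection onto the row space of $A_i$, and discard blocks with $A_i=0$. We may then assume that $A_i$ is injective, $d_i\le r$, and $\mathsf D(Z_i|U_i)\le a_i+t_r$. We treat the split version. It contains the general one, since the second part of each decomposition may be $\{0\}$.

The first lemma is a variant of the geometric case of [5] (cf. [6, Proposition 7]), proven by the method of [13].

**Lemma 1 (One increment).** *Let $(\Delta_i,V_i)$ be independent pairs with $\mathbb E\Delta_i=0$ and $\mathsf D_{K_i}(\Delta_i|V_i)<\infty$. Let $N\sim\mathcal N(0,\eta I_k)$ be independent of them, with $\eta>0$. Suppose that*
$$\Sigma=\eta I+\sum_iA_iK_iA_i^\intercal,\qquad\big\|K_i^{1/2}A_i^\intercal\Sigma^{-1}A_iK_i^{1/2}\big\|\le\theta_i\quad\text{for all }i.\tag{3}$$
*Then $\mathsf D_\Sigma(\sum_iA_i\Delta_i+N\,|\,V^n)\le\sum_i\theta_i\,\mathsf D_{K_i}(\Delta_i|V_i)$.*

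*Proof.* Write $\Delta_i=K_i^{1/2}G_i$ with $G_i$ in the range of $K_i$, and put $B_i=\Sigma^{-1/2}A_iK_i^{1/2}$. Put also $G_0=N/\sqrt\eta$ and $B_0=\sqrt\eta\,\Sigma^{-1/2}$, with $V_0$ constant. Then $\sum_{i\ge0}B_iB_i^\intercal=I$, and the quantity to be bounded is $\mathsf D(G|V^n)$ for $G=\sum_{i\ge0}B_iG_i$.

Let $O_i=\sqrt sG_i+N_i$ with independent standard Gaussians $N_i$. Then $O=\sum_{i\ge0}B_iO_i$ equals $\sqrt sG$ plus an independent standard Gaussian. The vectors
$$v_i=\mathbb E[G_i|O_i,V_i]-\frac{\sqrt s}{1+s}O_i$$
are independent and centered, and $v_0=0$. By the tower property,
$$\mathbb E[G|O,V^n]-\frac{\sqrt s}{1+s}O=\mathbb E\Big[\sum_iB_iv_i\,\Big|\,O,V^n\Big].$$
The second moment of this vector is at most $\sum_i\mathbb E\|B_iv_i\|^2\le\sum_i\theta_i\mathbb E\|v_i\|^2$. Integrating over $s$ and using (1) proves the claim. ∎

Next we measure the divergence held by part of a block. Fix a block and drop its index. Let $f$ be the density of $(Z,U)$ with respect to $\gamma\otimes\mu_U$, and let $\psi(x)=x\log x$. For $0\preceq W\preceq I$, define
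$$f_W(g,u)=\int f\big(W^{1/2}g+(I-W)^{1/2}g',u\big)\,\gamma(dg'),\qquad\phi(W)=\int\psi(f_W)\,d(\gamma\otimes\mu_U).$$
In particular, $\phi(0)=0$ and $\phi(I)=\mathsf D(Z|U)$.

**Lemma 2 (Partial divergence).** *The following hold.*

1. *If $F$ is the range of $W$, then $\phi(W)\le\mathsf D(P_FZ|U)$.*
2. *The function $\phi$ is continuous.*
3. *Let $K^0+\dots+K^r=I$ with $K^j\succeq0$, and let $W^j=K^0+\dots+K^j$. There are centered vectors $\Delta^0,\dots,\Delta^r$ with sum $Z$ such that, with $W^{-1}:=0$,*
$$\mathsf D_{K^j}(\Delta^j|\Delta^0,\dots,\Delta^{j-1},U)=\phi(W^j)-\phi(W^{j-1}).$$

*Proof.* (1) In the integral defining $f_W$, the $F^\perp$-component of the argument is $P_{F^\perp}g'$. Integrating it out replaces $f$ by the density of $(P_FZ,U)$. Jensen's inequality then gives the bound.

(2) Each map $f\mapsto f_W$ is a contraction on $L^1(\gamma\otimes\mu_U)$. The map $W\mapsto f_W$ is $L^1$-continuous when $f$ is bounded and continuous in its first argument. By density, it is $L^1$-continuous for every integrable $f$. Jensen's inequality gives $-1/e\le\psi(f_W)\le(\psi^+(f))_W$, where $\psi^+$ is the positive part, and the upper bound is also $L^1$-continuous in $W$. Thus $\psi(f_W)$ is uniformly integrable along convergent sequences, and Vitali's theorem applies.

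(3) Given $(Z,U)$, draw $(\Delta^j)_j$ from the law of independent $\mathcal N(0,K^j)$ vectors conditioned to have sum $Z$. Then $\mathbb E[\Delta^j|Z]=K^jZ$, so $\Delta^j$ is centered. With respect to $\bigotimes_j\mathcal N(0,K^j)\otimes\mu_U$, the joint density is $f(\sum_j\Delta^j,U)$. Integrating out $\Delta^{j+1},\dots,\Delta^r$ shows that $(\Delta^0,\dots,\Delta^j,U)$ has relative entropy $\phi(W^j)$. The chain rule gives the formula. ∎

The main step is the choice of the increments.

**Lemma 3 (Water-filling).** *Fix $j\ge1$, $\eta>0$, split matrices $0\preceq W_i\preceq I$, and numbers $c_i>a_i+t_{j-1}$. There are split matrices $0\preceq K_i\preceq W_i$ and numbers $\theta_i\ge0$ that satisfy (3) and*
$$\sum_i\theta_i\le\frac kj,\qquad\phi_i(W_i-K_i)\le c_i,\quad\text{with equality whenever }\theta_i>0.$$

*Proof.* Let $\Sigma$ range over the compact convex set of split symmetric matrices with $\eta I\preceq\Sigma\preceq(1+\eta)I$, and let $\theta_i\in[0,1/\eta]$. On the range of $W_i$, the operator
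$$M_i=W_i^{1/2}A_i^\intercal\Sigma^{-1}A_iW_i^{1/2}$$
is positive definite, because $A_i$ is injective. It also satisfies $M_i\preceq I/\eta$. Taking minima eigenvalue by eigenvalue, define
$$K_i(\Sigma,\theta_i)=W_i^{1/2}\min\{1,\theta_iM_i^{-1}\}\,W_i^{1/2}.$$
This matrix is split, lies between $0$ and $W_i$, and is continuous in $(\Sigma,\theta_i)$. It equals $W_i$ at $\theta_i=1/\eta$.

Consider the map
$$\Sigma\mapsto\eta I+\sum_iA_iK_iA_i^\intercal,\qquad\theta_i\mapsto\big[\theta_i+\phi_i(W_i-K_i)-c_i\big]_0^{1/\eta},$$
where the brackets denote truncation to $[0,1/\eta]$. It is a continuous self-map of a compact convex set, so it has a fixed point. At that point $\theta_i<1/\eta$, since $\phi_i(0)=0<c_i$. Hence $\phi_i(W_i-K_i)\le c_i$, with equality if $\theta_i>0$.

The matrix $K_i^{1/2}A_i^\intercal\Sigma^{-1}A_iK_i^{1/2}$ has the same nonzero eigenvalues as $\min\{M_i,\theta_i\}$. This gives (3), and also
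$$\sum_i\operatorname{tr}\min\{M_i,\theta_i\}=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\eta I)\big)\le k.\tag{4}$$

Suppose that $\theta_i>0$. Then $\phi_i(W_i-K_i)>a_i+t_{j-1}$. The range of $W_i-K_i$ is split, so Lemma 2(1) and (2) force its dimension to be at least $j$. This dimension is the number of eigenvalues of $M_i$ that exceed $\theta_i$. Therefore $\operatorname{tr}\min\{M_i,\theta_i\}\ge j\theta_i$, and (4) yields $\sum_i\theta_i\le k/j$. ∎

We now prove the theorem. Fix $\varepsilon,\eta>0$ and start from $W_i^r=I$. For $j=r,\dots,1$, apply Lemma 3 to $(W_i^j)_i$ with $c_i=a_i+t_{j-1}+\varepsilon$. Denote the outcome by $K_i^j,\theta_i^j,\Sigma^j$, and set $W_i^{j-1}=W_i^j-K_i^j$.

At every stage, $\phi_i(W_i^j)\le a_i+t_j+\varepsilon$. The equality clause of Lemma 3 thus gives
$$\sum_i\theta_i^j\big(\phi_i(W_i^j)-\phi_i(W_i^{j-1})\big)\le\delta_j\sum_i\theta_i^j\le\frac{k\delta_j}j.\tag{5}$$

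Put $K_i^0=W_i^0$, and construct the increments $\Delta_i^j$ of Lemma 2(3) independently for each block. With independent $N^j\sim\mathcal N(0,\eta I)$, define
$$S^0=\sum_iA_i\Delta_i^0,\qquad S^j=\sum_iA_i\Delta_i^j+N^j\quad(1\le j\le r),$$
and let $\Sigma^0=\sum_iA_iK_i^0A_i^\intercal$. Then $\sum_j\Sigma^j=(1+r\eta)I$. By data processing and the chain rule,
$$\mathsf D_{(1+r\eta)I}\Big(\sum_iA_iZ_i+\sum_{j=1}^rN^j\,\Big|\,U^n\Big)\le\sum_{j=0}^r\mathsf D_{\Sigma^j}(S^j|S^0,\dots,S^{j-1},U^n).$$

The term $j=0$ is at most $\sum_i\phi_i(W_i^0)\le\sum_ia_i+n\varepsilon$, by data processing. For $j\ge1$, enlarge the conditioning to all earlier increments and noises, and then drop the earlier noises by independence. Lemma 1 with $V_i=(\Delta_i^0,\dots,\Delta_i^{j-1},U_i)$, together with Lemma 2(3), bounds this term by the left side of (5).

The total is at most $\sum_ia_i+n\varepsilon+k\sum_j\delta_j/j$. Letting $\varepsilon,\eta\to0$ and using lower semicontinuity completes the proof. ∎

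### A.2 Proof of Theorem 1

By affine invariance, we may take all Gaussian marginals to be standard. It suffices to consider slices $A=(A_1,\dots,A_n)$ and $B=(B_1,\dots,B_n)$ with at most $k$ orthonormal rows each. Let $q=d\wedge k$, which bounds the ranks of all $A_i$ and $B_i$.

In model (S), we have $\mathsf I(AX^n;BY^n)\le\mathsf D(AX^n|Y^n)$. Moreover,
$$\mathsf D(P_FX_i|Y_i)=\mathsf I(P_FX_i;Y_i)\le\overline{\mathsf{SI}}_{\dim F}(X_i;Y_i).$$
Theorem 3 applies with $(Z_i,U_i)=(X_i,Y_i)$ and $r=q$.

In model (G), take $Z_i=(X_i,Y_i)$, constant $U_i$, and the split maps $A_i\oplus B_i$, which have at most $2k$ rows. The left side in Theorem 3 then equals $\mathsf I(AX^n;BY^n)$.

Let $F=F'\oplus F''$ be a split subspace of the row space, of dimension $m\ge1$. Then $\mathsf D(P_FZ_i)=\mathsf I(P_{F'}X_i;P_{F''}Y_i)$. This vanishes if either part is trivial. Otherwise both parts have dimension at most $(m-1)\wedge q$. So (2) holds with the profile $\tilde t_m=t_{(m-1)\wedge q}$, whose $(j+1)$th increment is $\delta_j$ for $j\le q$. Theorem 3 gives the bound $\sum_ia_i+2k\sum_{j\le q}\delta_j/(j+1)$. ∎

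### A.3 Proof of Theorem 2

Let $\kappa_j=\lfloor k/j\rfloor$, and let $\mathcal P$ be the space of real polynomials in $z$ of degree less than $k$. The following lemma makes one $k$-dimensional space serve all scales.

**Lemma 4 (Nested evaluations).** *There are distinct integers $x_1,\dots,x_k$, linear maps $g_i=(g_{i1},\dots,g_{id}):\mathcal P\to\mathbb R^d$, and subspaces $\mathcal W_1,\dots,\mathcal W_d\subset\mathcal P$ with the following properties. Write $g_i^{(j)}$ for the first $j$ coordinates of $g_i$.*

1. *The map $g_i^{(j)}:\mathcal W_j\to\mathbb R^j$ is bijective.*
2. *If $e\in\mathcal W_j$ and $0\le\nu<\kappa_j$, then $z^\nu e\in\mathcal P$ and $g_i^{(j)}(z^\nu e)=x_i^\nu\,g_i^{(j)}(e)$.*

*Proof.* Given linear functionals $\mathcal L_1,\dots,\mathcal L_{d-1}$ on polynomials of degree at most $k-2$, and given $x\in\mathbb R$, set
$$g_x(p)=\Big(p(x),\ \mathcal L_1\Big(\frac{p(z)-p(x)}{z-x}\Big),\ \dots,\ \mathcal L_{d-1}\Big(\frac{p(z)-p(x)}{z-x}\Big)\Big).$$
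Fix $j$ and write $\kappa=\kappa_j$. On polynomials $e$ of degree at most $(j-1)\kappa$, consider the map
$$e\mapsto\Big(\big(\mathcal L_l(z^\nu e)\big)_{l<j,\ 0\le\nu\le\kappa-2},\ \ g_x^{(j)}(e)\Big).$$
Its domain and target both have dimension $(j-1)\kappa+1$. Its determinant $J_j(\mathcal L,x)$ is a polynomial in $(\mathcal L,x)$.

If $x=0$ and $\mathcal L_l$ extracts the coefficient of $z^{l\kappa-1}$ for $l<j$, the map lists every coefficient of $e$ exactly once. Hence $J_j(\cdot,0)\not\equiv0$. Choose $\mathcal L$ with $\prod_jJ_j(\mathcal L,0)\ne0$, and then choose distinct integers $x_i$ with $\prod_jJ_j(\mathcal L,x_i)\ne0$.

Let $g_i=g_{x_i}$. Let $\mathcal W_j$ consist of the $e$ of degree at most $(j-1)\kappa$ for which all the displayed values $\mathcal L_l(z^\nu e)$ vanish. Property 1 follows from $J_j\ne0$. For property 2, note that $\deg(z^\nu e)<j\kappa\le k$ and
$$\frac{z^\nu e(z)-x^\nu e(x)}{z-x}=\frac{z^\nu-x^\nu}{z-x}\,e(z)+x^\nu\,\frac{e(z)-e(x)}{z-x}.$$
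Each $\mathcal L_l$ with $l<j$ annihilates the first term on the right. ∎

**Construction.** We use large integers $R$, $Q$, and $T$, chosen in this order. Let $R_j=\lfloor R\delta_j\rfloor$. Indices $(j,r)$ range over $j\le d$ and $r\le R_j$. Choose rationally independent reals $\beta_{jr}$.

Choose also $e_{jr}\in\mathcal W_j$ in general position, in the following sense: the map $m_j\mapsto e(m_j):=\sum_rm_{jr}e_{jr}$ sends any linearly independent family of at most $j$ vectors in $\mathbb Z^{R_j}$ to a linearly independent family. Since $\dim\mathcal W_j=j$, these countably many conditions hold for almost every choice.

Define frequencies $\xi_{ijr}\in\mathbb R^d$ and phases $\Theta_{ijr}$ by
$$(\xi_{ijr})_l=T^{2(j-l)+1}g_{il}(e_{jr})\,\mathbf 1_{\{l\le j\}},\qquad\Theta_{ijr}(x,y)=\langle\xi_{ijr},x\rangle+T\beta_{jr}y\pmod{2\pi}.$$
For an integer array $m=(m_{jr})$, write $\xi_i(m)=\sum m_{jr}\xi_{ijr}$ and $\beta(m)=\sum m_{jr}\beta_{jr}$. If $m$ is fixed and vanishes at all levels above $j$, then the first $j$ coordinates of $\xi_i(m)$ are
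$$\operatorname{diag}(T^{2j-1},\dots,T^3,T)\,\big(g_i^{(j)}(e(m_j))+O(T^{-2})\big).\tag{6}$$
In particular, for every $m\ne0$,
$$\|\xi_i(m)\|\to\infty\quad\text{and}\quad|T\beta(m)|\to\infty\qquad\text{as }T\to\infty.\tag{7}$$

Let $\rho$ be the following mixture of the uniform density and the Fejér kernel, taken with respect to the uniform probability measure on the circle:
$$\rho(\theta)=\frac1Q+\Big(1-\frac1Q\Big)\sum_{|m|<Q}\Big(1-\frac{|m|}Q\Big)e^{\mathrm im\theta}\ \ge\ \frac1Q.$$
With $\mathcal B=\{m:|m_{jr}|<Q\text{ for all }j,r\}$, put
$$F_i(x,y)=\prod_{j,r}\rho\big(\Theta_{ijr}(x,y)\big)=\sum_{m\in\mathcal B}c_m\,e^{\mathrm i(\langle\xi_i(m),x\rangle+T\beta(m)y)},$$
where $0\le c_m\le1$ and $c_0=1$.

Let $F_i^x$, $F_i^y$, and $F_i^{xy}$ be the Gaussian integrals of $F_i$ over the indicated variables. By (7), all three tend to $1$ uniformly as $T\to\infty$. The function
$$f_i=F_i-F_i^x-F_i^y+F_i^{xy}+1$$
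therefore satisfies $\|f_i-F_i\|_\infty\to0$ and is positive for large $T$. Its Gaussian integral over either variable is exactly $1$. Let $(X_i,Y_i)$ have density $f_i$ with respect to $\gamma\otimes\gamma$. Both marginals are then standard Gaussian.

**Information in one block.** Fix $i$ and a subspace $E\subset\mathbb R^d$ of dimension $q$. Averaging over $E^\perp$ multiplies the $m$th term of $F_i$ by a factor of modulus $\exp(-\operatorname{dist}(\xi_i(m),E)^2/2)$. Let
$$\mathcal V=\{m\in\mathcal B:\ \operatorname{dist}(\xi_i(m),E)\le\sqrt T\}.$$
The density of $(P_EX_i,Y_i)$ with respect to the product of its marginals is at most $|\mathcal V|+o(1)$, uniformly in $E$. So $\mathsf I(P_EX_i;Y_i)\le\log(|\mathcal V|+o(1))$.

To bound $|\mathcal V|$, fix $j>q$ and fix the components $m_{j+1},\dots,m_d$. We claim that, for large $T$, the values of $m_j$ occurring in $\mathcal V$ lie in an affine subspace of dimension at most $j-1$.

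Suppose not. Then there are $j$ differences $m^1,\dots,m^j$ of elements of $\mathcal V$ that vanish above level $j$ and have linearly independent level-$j$ components. Let $\Xi$ be the matrix with columns $\xi_i(m^1),\dots,\xi_i(m^j)$. By (6), Lemma 4(1), and general position, its smallest singular value is at least $cT$. Here $c>0$ is uniform, because $\mathcal B-\mathcal B$ is finite. On the other hand, every column of $\Xi$ is within $2\sqrt T$ of $E$. So $\Xi$ is within $2\sqrt{jT}$ of a matrix of rank at most $q<j$, which is a contradiction for large $T$.

An affine subspace of dimension $p$ contains at most $(2Q)^p$ integer points with all entries in $(-Q,Q)$. Choosing $m_d,m_{d-1},\dots,m_1$ in turn gives
$$|\mathcal V|\le(2Q)^{R_1+\dots+R_q+d(d-1)/2}.$$
For large $T$, we conclude that
$$\overline{\mathsf{SI}}_q(X_i;Y_i)\le(Rt_q+d^2)\log(2Q)\qquad\text{for all }i\text{ and }q\le d.\tag{8}$$

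**Information in the mixed slice.** Let $A$ and $B$ be the orthogonal projections onto
$$\mathcal E=\big\{(T^{-2l}g_{il}(p))_{i\le k,\,l\le d}:\ p\in\mathcal P\big\},\qquad\mathcal E'=\big\{(p(x_i))_{i\le k}:\ \deg p<\ell\big\}.$$
Their ranks are at most $k$ and $\ell$. For $0\le\nu<\kappa_j\wedge\ell$, define
$$\Psi_{jr\nu}=\sum_ix_i^\nu\,\Theta_{ijr}(X_i,Y_i)\pmod{2\pi}.$$
There are $N=\sum_j(\kappa_j\wedge\ell)R_j$ such phases.

By Lemma 4(2), the element of $\mathcal E$ given by $p=T^{2j+1}z^\nu e_{jr}$ equals $(x_i^\nu\xi_{ijr})_i+O(1/T)$. Also $(x_i^\nu T\beta_{jr})_i\in\mathcal E'$. Hence there is a function $\tilde\Psi$ of $(AX^k,BY^k)$ with $\tilde\Psi-\Psi\to0$ in probability as $T\to\infty$. This holds under both the joint law and the product of the marginals, since $X^k\sim\gamma$ under each.

Under the product of the marginals, (7) and Fourier coefficients show that the $\Theta_{ijr}$ converge in law to independent uniform phases. The integer Vandermonde matrices $(x_i^\nu)$ have full row rank, so $\tilde\Psi$ converges to the uniform law on the $N$-torus. The joint law has relative density $\prod_{i,j,r}\rho(\Theta_{ijr})+o(1)$, uniformly. Under it, the $\Theta_{ijr}$ therefore converge to independent phases with density $\rho$.

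Put $\alpha=Q^{-1}\log Q$. The Fejér kernel is at most $\pi^2/(Q\theta^2)$ on $[-\pi,\pi]$, so $\rho$ has mass $O(1/\log Q)$ outside $[-\alpha,\alpha]$. Fix $C>\max_{\nu<k}\sum_i|x_i|^\nu$, and let $\mathcal A$ be the event that every coordinate of $\tilde\Psi$ is within $C\alpha$ of $0$. As $T\to\infty$, the probability of $\mathcal A$ tends to $1-o_Q(1)$ under the joint law, and to $(C\alpha/\pi)^N$ under the product law. Data processing for the indicator of $\mathcal A$ gives
$$\liminf_{T\to\infty}\mathsf I(AX^k;BY^k)\ge(1-o_Q(1))\,N\log\frac{\pi}{C\alpha}-\log2=(N-o_Q(1))\log Q.\tag{9}$$

Finally, set $L=R\log Q$ and note that $N\ge R\sum_j(\kappa_j\wedge\ell)\delta_j-kd$. Take $R>2kd/\varepsilon$, then $Q$ large, and then $T$ large. Since $d\le k$, the bounds (8) and (9) give the two assertions. ∎

### A.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 with $a_i=0$ and $t_j=j\max_i\Lambda(X_i;Y_i)$.

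For the lower bounds, use Theorem 2 with $t_j=j$, so that each block has $\Lambda\le L(1+\varepsilon)$. Taking $\ell=k=d!$ and letting $\varepsilon\to0$ gives $C_{\mathrm S}(d)\ge H_d$.

In model (G), take $\ell=d!$ and $k=m\ell$ with $m\le d$. The slices of ranks $(k,\ell)$ carry at least $L\big(m\ell(1+H_d-H_m)-\varepsilon\big)$ nats. Adjoin an independent copy of the family with the roles of $X$ and $Y$ exchanged. The direct sums of the slices have rank at most $(m+1)\ell$ on each side, and they carry twice as much information. This proves the stated bound, and $m=\lceil\log d\rceil$ gives the asymptotics.

For the optimality of $w_j$, use the profile whose only nonzero increment is $\delta_j=1$. In model (S), take $\ell=k=d!$, which gives $k/j$. In model (G), take $\ell=d$ and $k=jd$, and adjoin the exchanged copy. This gives about $2dL$ nats in $(j+1)d$ dimensions. ∎

**Proof of Corollary 2.** The first inequality follows by taking direct sums of slices. For the second, write $s_{ij}=\overline{\mathsf{SI}}_j(X_i;Y_i)$. If some $s_{id}$ is infinite, there is nothing to prove. If $m\ge nd$, then $\mathsf{Sep}(m)=\mathsf I(X^n;Y^n)$ and the claim is again immediate.

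Otherwise, for $\lambda\ge0$, let $a_i(\lambda)=\max_{0\le j\le d}(s_{ij}-\lambda j)$. Choose the largest $\lambda$ for which the largest maximizers sum to at least $m$. At this $\lambda$, the smallest maximizers sum to less than $m$. Switching blocks one at a time from the smallest maximizer to the largest, we obtain maximizers $k_i$ with $m\le\sum_ik_i\le m+d-1$. Theorem 1 with $t_j=\lambda j$ now yields
$$\overline{\mathsf{SI}}_k(X^n;Y^n)\le\sum_i(s_{ik_i}-\lambda k_i)+\lambda m\le\sum_is_{ik_i}\le\mathsf{Sep}(m+d-1).\qquad∎$$
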